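# Robust Estimation of Laplacian Constrained Gaussian Graphical Models with Adversarial Outliers and Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate the Laplacian of a connected weighted graph with $p$ nodes and $s$ edges from $n$ Gaussian samples, when an adversary replaces a fraction $\epsilon$ of them. The available guarantee for trimmed likelihood needs $n\gtrsim p^2\log p$, allows about $\sqrt n$ bounded outliers, and depends on the conditioning of the graph. We give a polynomial-time method that needs $p$ samples up to logarithmic factors and tolerates an inverse polylogarithmic fraction of arbitrary outliers. Up to logarithmic factors, its squared relative Frobenius error is at most $s/n+\epsilon s/\sqrt n+\epsilon^2$, whatever the weights, degrees and spectral gap. The main step is a robust spectral approximation of any Laplacian from $O(p\log^2p)$ samples. We complement these results with minimax and low-degree lower bounds.

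## 1. Introduction

Graphs that describe relations between variables often have to be inferred from measurements at their nodes. A standard model for this task is the Laplacian Constrained Gaussian Graphical Model (LCGGM), in which the precision matrix is a graph Laplacian (Egilmez et al., 2017). Laplacians can be badly conditioned: a path with unit weights already has condition number of order $p^2$. Guarantees should therefore avoid any dependence on conditioning.

For clean data, Ying et al. (2020; 2021) obtain sparse Frobenius rates. Pavez (2022) proves consistency in the symmetrized Stein loss for all graphs, and Kelner et al. (2020) recover nondegenerate graphs without condition number bounds. Echave-Sustaeta Rodríguez et al. (2026) combine estimation with spectral sparsification.

For contaminated data, the closest work is Vargas Vieyra (2022), which adapts the trimmed Graphical Lasso of Yang & Lozano (2015) to LCGGMs. Its Theorem 3.8 allows about $\sqrt n$ outliers and bounds the Frobenius error by $p\sqrt{\log p/n}$, times factors that grow with the effective resistances and the size of the outliers. Other robust estimators of sparse precision matrices rely on conditioning or incoherence assumptions (Loh & Tan, 2018; Liu et al., 2019; Peng & Shen, 2026). Estimators for unstructured Gaussians avoid these assumptions. However, they either have no known efficient algorithm (Chen et al., 2018) or use at least of order $p^2$ samples (Diakonikolas et al., 2016). Statistical query lower bounds indicate that, without structure, nearly $p^2$ samples are needed even to approximate the covariance efficiently within a factor of two (Diakonikolas et al., 2017).

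In this work we show that the Laplacian constraint makes efficient robust estimation possible with a nearly linear sample size at any condition number. The danger in general is a direction of small variance that the outliers mask. For a Laplacian, we prove that polynomially many computable tests rule this out up to a factor $O(\log^2p)$ (Theorem 3.2). We then refine this approximation to an estimator with a nearly optimal rate (Theorem 3.6). Under the outlier budget of Vargas Vieyra (2022), and up to logarithmic factors, the factor $p$ in the error becomes $\sqrt s$ and the required sample size drops from $p^2$ to $p$. No condition on the values of the outliers remains.

## 2. Background and Setting

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The quantities $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

### 2.1. Graph Laplacian

Let $\mathcal Lw$ be the Laplacian of a graph on $p\ge2$ nodes with weights $w\ge0$. Put $d=p-1$ and call node $p$ the *ground*. Deleting its row and column loses no information.

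Let $\mathcal S_k$ be the cone of symmetric $k\times k$ matrices with nonpositive off-diagonal entries and nonnegative row sums. These are the grounded Laplacians of graphs on $[k]$ plus the ground. Their quadratic forms are
$$f^\top\Theta f=\sum_{\{u,v\}}w_{uv}\,(f(u)-f(v))^2,$$
where $f$ vanishes at the ground. The matrix $\Theta$ is positive definite exactly when the graph is connected. Schur complements of such a matrix are again grounded Laplacians.

### 2.2. Problem setup

Let $w^\star$ define a connected graph with at most $s_0\le\binom p2$ edges. We draw $n$ independent vectors from $\mathcal N(0,(\mathcal Lw^\star)^\dagger)$ and subtract the ground coordinate from the others. This gives
$$x_1,\dots,x_n\sim\mathcal N(0,\Sigma),\qquad \Sigma=L^{-1},$$
where $L\in\mathcal S_d$ is the grounded version of $\mathcal Lw^\star$.

An adversary who knows $L$ and all the samples replaces at most $b=\epsilon n$ of them by arbitrary vectors. We observe the result $\tilde x_1,\dots,\tilde x_n$, and we know $b$ and $s_0$. Let $B$ be a set of exactly $b$ indices containing the replaced ones, and let $G=[n]\setminus B$.

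We measure errors in the relative Frobenius norm $\|\Delta\|_L=\|L^{-1/2}\Delta L^{-1/2}\|_F$. Let $\hat L\in\mathcal S_d$ have weights $\hat w$. Since $\mathcal L\hat w=P^\top\hat LP$ with $P=[I,-\mathbf 1]$,
$$\|\mathcal L\hat w-\mathcal Lw^\star\|_F\le\|\mathcal Lw^\star\|_2\,\|\hat L-L\|_L.\tag{1}$$
The total variation distance between the two Gaussian laws is at most $\frac32\|\hat L-L\|_L$ (Devroye et al., 2018).

Throughout we use
$$\Lambda=2+\log n,\qquad s=\min\{s_0,\lceil p\sqrt n\rceil\},\qquad \theta=\min\Big\{\frac{s}{\sqrt n},\ \frac p{\sqrt n}+\frac{p^2}n\Big\}.$$
The letter $K$ denotes a power of $\Lambda$ with an absolute exponent, which may change between occurrences.

## 3. Robust Estimation with Nearly Linear Sample Size

We describe a two-stage method and then state its guarantees.

### 3.1. Proposed Method

Set
$$J=\lceil\log_2 4p\rceil,\quad A=\lceil32J\log 4p\rceil,\quad \ell=\lceil18A\log p\rceil,\quad \kappa=\frac{8J}A,\quad \rho=6\ell\kappa,\quad \beta=\frac1{24\rho}.$$
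Then $\ell=O(\log^3p)$ and $1\le\rho=O(\log^2p)$. A *frame* for a positive definite $M\in\mathcal S_k$, $k\le d$, is a matrix $\Psi$ with $k$ rows such that

- $\Psi\Psi^\top\succeq M^{-1}$;
- every column $\psi$ satisfies $\psi^\top M\psi\le\kappa$;
- every row has at most $\ell$ nonzero entries.

**Spectral trimming.** For weights $h\in[0,1]^n$, let $S_k$ be the leading $k\times k$ block of $\frac1n\sum_ih_i\tilde x_i\tilde x_i^\top$. We approximate $S_k^{-1}$ by a Laplacian through the semidefinite program
$$t_k=\min_{M\in\mathcal S_k,\ M\succeq S_k^{-1}}\ \ \max_{Y\succeq0,\ \operatorname{Tr}(S_k^{-1}Y)=1}\operatorname{Tr}(MY).\tag{2}$$
The set of $Y$ is compact and the maximum is coercive in $M$, so the minimax theorem gives a saddle point $(M_k,Y_k)$. Both halves of it are used to test for outliers.

> **Algorithm 1: Spectral trimming**
>
> 1. Set $h=\mathbf 1$.
> 2. For each $k\in[d]$, compute $S_k$, $(M_k,Y_k)$ and a frame $\Psi_k$ for $M_k$. The *tests at level $k$* are $e_ke_k^\top$, $Y_k$, and $\psi\psi^\top$ for each column $\psi$ of $\Psi_k$.
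> 3. For each test $Y$ at each level $k$, compute $\tau_i=\tilde x_{i,[k]}^\top S_k^{-1}YS_k^{-1}\tilde x_{i,[k]}$. Let $T$ index the $b$ largest values of $h_i\tau_i$. The test *fails* if $\sum_{i\in T}h_i\tau_i>\beta\sum_ih_i\tau_i$.
> 4. If no test fails, return $M=M_d$ and $\Psi=\Psi_d$. Otherwise pick one that fails and let $\bar\tau=\max\{\tau_i:i\in T,\ h_i>0\}$. Set $h_i\leftarrow h_i(1-\tau_i/\bar\tau)$ for $i\in T$ and go to Step 2.

**Refinement.** By adding or removing zero columns, we give $\Psi$ exactly $N=\ell d$ columns. Let $\Phi=(\Psi\Psi^\top)^{-1}\Psi$, so that $\Psi\Phi^\top=I$. Let $\operatorname{clip}$ truncate each coordinate to $[-R,R]$, where $R=10\sqrt{\log n}$. Define
$$z(x)=\operatorname{clip}(\Phi^\top x)\operatorname{clip}(\Phi^\top x)^\top,\qquad \tilde z_i=z(\tilde x_i).$$
We view $N\times N$ matrices as vectors of length $N^2$ and write $z^{\otimes2}$ for the outer product of such a vector with itself. If $y\sim\mathcal N(0,\mu)$, the covariance of $yy^\top$ is the operator $\Gamma(\mu):c\mapsto\mu(c+c^\top)\mu$. Finally, put
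$$m=4\ell^2s,\qquad \mathcal Q=\{Q\in\mathbb R^{N^2\times N^2}:Q\succeq0,\ \operatorname{Tr}Q\le1,\ \|Q\|_1\le m\},$$
$$\mathcal K=\{\Theta\in\mathcal S_d:M/12\preceq\Theta\preceq\rho M\}.$$
The second stage alternates between two convex programs. Its parameters $K_1,K_2$ are the fixed powers of $\Lambda$ from Lemma 3.5.

> **Algorithm 2: Refinement**
>
> Set $\Theta_0=M$ and $\delta_0=12\rho\sqrt p$. For $t=0,\dots,\lceil\log_2n\rceil-1$:
>
> 1. With $\hat\mu=\Phi^\top\Theta_t^{-1}\Phi$, choose $h\in[0,1]^n$ with $\sum_ih_i=n-b$ to minimize
> $$\max_{Q\in\mathcal Q}\Big\langle Q,\ \frac1n\sum_ih_i(\tilde z_i-\hat\mu)^{\otimes2}-\Gamma(\hat\mu)\Big\rangle.$$
> 2. Put $\hat C=\frac1{n-b}\sum_ih_i\tilde z_i$ and $\nu_t^2=K_1\{s/n+\epsilon(\theta+\epsilon+\delta_t+\delta_t^2)\}$.
> 3. Put $\delta_{t+1}=K_2\nu_t$ and
> $$\Theta_{t+1}=\arg\min_{\Theta\in\mathcal K}\ -\log\det\Theta+\langle\Psi^\top\Theta\Psi,\hat C\rangle+\frac{\nu_t}{\sqrt m}\|\Psi^\top\Theta\Psi\|_1.$$
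>
> Return the last iterate $\hat L$.

Running times assume real arithmetic and exact solutions of convex programs of polynomial size.

**Origin of the ingredients.** The weight update is the filter of Diakonikolas et al. (2016), in the soft form used by Dong et al. (2019). Approximating a matrix by a Laplacian through semidefinite programming is studied by Jambulapati et al. (2023). Trimming against the relaxation $\mathcal Q$ follows Balakrishnan et al. (2017). Penalizing after a change of coordinates is the preconditioned Lasso studied by Kelner et al. (2021). The new steps are the tests of Algorithm 1, the induction showing that they suffice, and the bounds that hold for frames influenced by the adversary.

### 3.2. Theoretical Analysis

We first record that frames can be computed. We use this as a tool and claim no priority for it. Its proof, in Appendix D, combines the elimination and level set ideas of Schild et al. (2018) with sampling in the manner of Spielman & Srivastava (2011).

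**Lemma 3.1.** *Every positive definite $M\in\mathcal S_k$ with $k\le d$ has a frame, which can be found in expected polynomial time.*

The guarantee for the first stage needs no sparsity.

**Theorem 3.2.** *There is an absolute constant $C_0$ such that the following holds. Suppose that $n\ge C_0\,p\log^2p$ and $\epsilon\log(e/\epsilon)\le1/(C_0\log^2p)$. With probability at least $1-1/(2n)$, for every action of the adversary, Algorithm 1 stops after at most $n$ updates and its output satisfies*
$$L/\rho\preceq M\preceq12L,\qquad \Sigma/12\preceq\Psi\Psi^\top\preceq\rho\Sigma.$$

Appendix C contains the proof. The remaining upper bounds use a single assumption.

**Assumption 3.3.** For a sufficiently large absolute constant $C$, we have $n\ge p\Lambda^C$ and $\epsilon\le\Lambda^{-C}$.

The adversary can make $\Psi$ depend on all the clean samples, so splitting the sample would not give independence. We need concentration that is uniform over frames.

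Call $\Psi\in\mathbb R^{d\times N}$ *admissible* if its rows have at most $\ell$ nonzero entries and $\Sigma/12\preceq\Psi\Psi^\top\preceq\rho\Sigma$. Let $\mathcal C=\{c\in\mathbb R^{N\times N}:\|c\|_F\le1,\ \|c\|_0\le m\}$, and define
$$\|E\|_{\mathcal C}=\max_{c\in\mathcal C}\langle c,E\rangle,\qquad \|D\|_{\mathcal Q}=\max_{Q\in\mathcal Q}|\langle Q,D\rangle|.$$
Note that $c^{\otimes2}\in\mathcal Q$ for every $c\in\mathcal C$.

**Lemma 3.4.** *Under Assumption 3.3, with probability at least $1-1/(2n)$, the following holds for all admissible $\Psi$. With $\mu=\Phi^\top\Sigma\Phi$ and $\xi_i=z(x_i)-\mu$,*

*(a) $\big\|\frac1n\sum_i\xi_i\big\|_{\mathcal C}\le K\sqrt{s/n}$;*

*(b) $\big\|\frac1n\sum_i\xi_i^{\otimes2}-\Gamma(\mu)\big\|_{\mathcal Q}\le K\theta$;*

*(c) $\frac1n\sum_iv_i\langle c,\xi_i\rangle^2\le K(\epsilon+\theta)$ for all $c\in\mathcal C$ and all $v\in[0,1]^n$ with $\sum_iv_i\le2b$.*

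**Lemma 3.5.** *There are fixed powers $K_1,K_2\ge1$ of $\Lambda$ with the following property. Under Assumption 3.3, on the events of Theorem 3.2 and Lemma 3.4, $\|\Theta_t-L\|_L\le\delta_t$ implies $\|\Theta_{t+1}-L\|_L\le\delta_{t+1}$.*

These lemmas are proved in Appendices E and F. They lead to our main result.

**Theorem 3.6.** *Let $w^\star$ define any connected graph with at most $s_0$ edges, and let Assumption 3.3 hold. With probability at least $1-1/n$, for every action of the adversary, Algorithms 1 and 2 return in expected polynomial time a Laplacian $\hat L\in\mathcal S_d$ with*
$$\|\hat L-L\|_L^2\le\Lambda^C\Big(\frac sn+\epsilon\theta+\epsilon^2\Big).$$
*In particular, its weights satisfy*
$$\|\mathcal L\hat w-\mathcal Lw^\star\|_F^2\le\Lambda^C\,\|\mathcal Lw^\star\|_2^2\Big(\frac sn+\frac{\epsilon s}{\sqrt n}+\epsilon^2\Big).$$

The proof is in Appendix B. The following lower bounds, proved in Appendix G, account for the three terms.

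**Proposition 3.7.** *Let $\epsilon\le1/2$. There is an absolute constant $c_0>0$ such that the following hold.*

*(i) For every estimator there are a connected graph with at most $s_0$ edges and an adversary for which $\|\hat L-L\|_L^2\ge c_0(s/n+\epsilon^2)$ with probability at least $1/4$.*

*(ii) Let $d$ be even, $\epsilon\ge n^{-1/2}$ and $D\in\mathbb N$. Let $\mathbb P_0$ be the law of $n$ clean samples from the unit star, whose grounded Laplacian is $I$. There is a law $\mathbb P_1$ of $n$ samples from a random $L\in\mathcal S_d$ with $3d/2$ edges, each sample being an outlier with probability $\epsilon/2$, such that*
$$\|I-L\|_L^2\ge\frac{c_0\,\epsilon p}{\sqrt n\,(D+\log p)},$$
*while $|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0(f)/12$ for every polynomial $f$ of degree at most $2D$ in the data.*

If $b\le\sqrt n$, then $\epsilon\theta\le s/n$. In that range Theorem 3.6 is minimax optimal in $\|\cdot\|_L$ up to logarithmic factors, for every $s_0$.

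If $s\ge3d/2$ and either $s=O(p)$ or $n\ge p^2$, then $\theta\asymp p/\sqrt n$ and part (ii) matches the middle term up to logarithmic factors. This is evidence of computational hardness in the low-degree framework (Kunisky et al., 2019). It is not an unconditional bound on running time.

## 4. Comparison with Earlier Guarantees

Let $r_{\max}$ be the largest effective resistance. The sample size condition in Theorem 3.8 of Vargas Vieyra (2022) implies $n\gtrsim(r_{\max}\sum_ew_e^\star)^2\log p$. By Foster's identity this is at least of order $p^2\log p$. Two examples illustrate the improvement.

- **The path with unit weights.** That theorem requires $n\gtrsim p^4\log p$ and gives a Frobenius bound of order at least $p^2\sqrt{\log p/n}$. Theorem 3.6 requires $n\ge p\Lambda^C$ and gives $K\sqrt{p/n}$ with $\sqrt n$ arbitrary outliers.
- **Graphs with $O(p)$ edges and $n=p^{3/2}$.** Neither that theorem nor the guarantees for efficient unstructured estimators give consistency here. Entrywise robust methods have squared error bounds containing $s\epsilon^2$, so they need $b\ll n^{2/3}$ even for well-conditioned models. Theorem 3.6 gives consistency in total variation for $b\ll n^{5/6}/K$, at any condition number.

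Our estimator differs from the trimmed likelihood, and we make no claim about the local optima of that objective. The output is a Laplacian but need not be sparse. We have not optimized the exponent $C$, so earlier bounds can be smaller by logarithmic factors in regimes where they are already nearly optimal. We leave open whether a constant fraction of outliers can be handled efficiently at this sample size.

## References

Balakrishnan, S., Du, S. S., Li, J., and Singh, A. Computationally efficient robust sparse estimation in high dimensions. *COLT*, 2017.

Chen, M., Gao, C., and Ren, Z. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

Devroye, L., Mehrabian, A., and Reddad, T. The total variation distance between high-dimensional Gaussians. *ArXiv*, 2018.

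Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A., and Stewart, A. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

Dong, Y., Hopkins, S. B., and Li, J. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.

Echave-Sustaeta Rodríguez, I., Abiad, A., and Röttger, F. Spectral sparsification of Laplacian-constrained Gaussian and Hüsler–Reiss graphical models. arXiv:2606.16681, 2026.

Egilmez, H. E., Pavez, E., and Ortega, A. Graph learning from data under Laplacian and structural constraints. *IEEE Journal of Selected Topics in Signal Processing*, 2017.

Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A., and Tian, K. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

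Kelner, J., Koehler, F., Meka, R., and Moitra, A. Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*, 2020.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. On the power of preconditioning in sparse linear regression. *FOCS*, 2021.

Kunisky, D., Wein, A. S., and Bandeira, A. S. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. *ArXiv*, 2019.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Liu, L., Li, T., and Caramanis, C. High dimensional robust M-estimation: Arbitrary corruption and heavy tails. arXiv:1901.08237, 2019.

Loh, P.-L. and Tan, X. L. High-dimensional robust precision matrix estimation: Cellwise corruption under ε-contamination. *Electronic Journal of Statistics*, 2018.

Pavez, E. Laplacian constrained precision matrix estimation: Existence and high dimensional consistency. *AISTATS*, 2022.

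Peng, C. and Shen, X. Robust latent variable graphical models: Exact recovery and fundamental limits. arXiv:2610.27010, 2026.

Rudelson, M. Random vectors in the isotropic position. *Journal of Functional Analysis*, 1999.

Schild, A., Rao, S., and Srivastava, N. Localization of electrical flows. *SODA*, 2018.

Spielman, D. A. and Srivastava, N. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 2011.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Vargas Vieyra, M. Robust estimation of Laplacian constrained Gaussian graphical models with trimmed non-convex regularization. *ICML Workshop on Principles of Distribution Shift*, 2022.

Yang, E. and Lozano, A. C. Robust Gaussian graphical modeling with the trimmed graphical lasso. *NeurIPS*, 2015.

Ying, J., Cardoso, J. V. de M., and Palomar, D. Nonconvex sparse graph learning under Laplacian constrained graphical model. *NeurIPS*, 2020.

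Ying, J., Cardoso, J. V. de M., and Palomar, D. Minimax estimation of Laplacian constrained precision matrices. *AISTATS*, 2021.

## A. Useful lemmas

We use the following standard results.

- **(F1)** The singular values of a $k\times d$ standard Gaussian matrix lie between $\sqrt k-\sqrt d-r$ and $\sqrt k+\sqrt d+r$. Each bound fails with probability at most $e^{-r^2/2}$ (Davidson & Szarek, 2001).
- **(F2)** If a closed set has standard Gaussian measure at least $1/2$, its Euclidean $r$-neighborhood has measure at least $1-e^{-r^2/2}$ (Gaussian isoperimetry).
- **(F3)** A polynomial $f$ of degree $j$ in Gaussian variables satisfies $\|f\|_{L^q}\le(q-1)^{j/2}\|f\|_{L^2}$ for $q\ge2$ (hypercontractivity).
- **(F4)** Let $a_i\in\mathbb R^q$, $q\ge2$, be i.i.d. with second moment $\Gamma$, and let $\gamma=n^{-1}\log q\cdot\mathbb E\max_i\|a_i\|^2$. Then $\mathbb E\|\frac1n\sum_ia_i^{\otimes2}-\Gamma\|_2\lesssim\sqrt{\gamma\|\Gamma\|_2}+\gamma$ (the inequality of Rudelson, 1999, combined with symmetrization).
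- **(F5)** Let $a_i$ be i.i.d. and centered, and let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. Then
$$\mathbb E\sup_{c\in\mathcal C}\Big|\frac1n\sum_i\varphi(\langle c,a_i\rangle)-\mathbb E\varphi(\langle c,a_1\rangle)\Big|\le8\,\mathbb E\Big\|\frac1n\sum_ia_i\Big\|_{\mathcal C}$$
(symmetrization and contraction; Ledoux & Talagrand, 1991).
- **(F6)** Consider a sum of independent positive semidefinite $k\times k$ matrices of norm at most $r$, with mean $I$. It dominates $I/2$ with probability at least $1-ke^{-1/(8r)}$ (Tropp, 2012).

**Lemma A.1.** *Let $\Theta\in\mathcal S_k$ have at most $s'$ edges, and let each row of $\Psi$ have at most $\ell$ nonzero entries. Then $H=\Psi^\top\Theta\Psi$ satisfies*
$$\|H\|_2\le2\ell\max_aH_{aa},\qquad \|H\|_0\le4\ell^2s',\qquad \|H\|_1\le2\ell\operatorname{Tr}H.$$

*Proof.* We have $H=\sum_ew_eg_eg_e^\top$, where $g_e$ is the difference of the rows of $\Psi$ at the two ends of $e$, the ground row being zero. Each $g_e$ has at most $2\ell$ nonzero entries. By Cauchy–Schwarz, $g_eg_e^\top\preceq2\ell\operatorname{diag}(g_{e,a}^2)$ and $\|g_e\|_1^2\le2\ell\|g_e\|^2$. Summing over $e$ gives the three claims. □

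**Lemma A.2.** *Under the hypotheses of Theorem 3.2, with probability at least $1-1/(2n)$,*
$$\tfrac34\Sigma\preceq\frac1n\sum_ix_ix_i^\top\preceq\tfrac32\Sigma\qquad\text{and}\qquad\frac1n\sum_iv_ix_ix_i^\top\preceq\frac\beta4\Sigma$$
*for all $v\in[0,1]^n$ with $\sum_iv_i\le2b$.*

*Proof.* Whiten the samples. The first claim is (F1) with $r^2=2\log 8n$.

For the second, by convexity it suffices to consider indicators of sets of size $2b$. There are at most $e^{2b\log(e/\epsilon)}$ such sets. Apply (F1) with $r^2=4b\log(e/\epsilon)+2\log8n$. With probability at least $1-1/(8n)$, all the normalized sums have norm at most $3(2b+d+r^2)/n$. This is at most $\beta/4$ when $C_0$ is large. □

## B. Proof of Theorem 3.6

*Proof.* Assumption 3.3 implies the hypotheses of Theorem 3.2. The events of that theorem and of Lemma 3.4 therefore hold together with probability at least $1-1/n$.

On these events $\|M-L\|_L\le\delta_0$, so Lemma 3.5 gives $\|\Theta_t-L\|_L\le\delta_t$ for all $t$. Let $K_3=K_1K_2^2$. Its exponent does not depend on $C$, so we may take $C$ large enough that $K_3\epsilon\le1/4$. Using $K_3\epsilon\delta_t\le\delta_t^2/4+K_3^2\epsilon^2$, we obtain
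$$\delta_{t+1}^2\le\tfrac12\delta_t^2+K\Big(\frac sn+\epsilon\theta+\epsilon^2\Big).$$
After $\lceil\log_2n\rceil$ rounds, the initial value contributes at most $\delta_0^2/n\le Ks/n$. This proves the first bound, after enlarging $C$ if necessary. The second follows from (1).

Both algorithms solve polynomially many convex programs of polynomial size and make polynomially many calls to Lemma 3.1. □

## C. Proof of Theorem 3.2

*Proof.* We work on the event of Lemma A.2. Let $\Sigma_k$ be the leading $k\times k$ block of $\Sigma$. Its inverse $L_k$ is a Schur complement of $L$, so $L_k\in\mathcal S_k$. Let $Z_k\succeq0$ be the contribution of the indices in $B$ to $S_k$.

**Step 1: the filter removes little good weight.** We claim that the algorithm maintains
$$\sum_{i\in G}(1-h_i)\le\sum_{i\in B}(1-h_i).$$
While this holds, the numbers $v_i=1-h_i\mathbf 1_{i\in G}$ sum to at most $2b$. Lemma A.2 then gives
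$$\tfrac12\Sigma_k\preceq S_k-Z_k\preceq\tfrac32\Sigma_k.\tag{3}$$
In particular $S_k$ is invertible.

Suppose a test $Y$ fails, and put $Y'=S_k^{-1}YS_k^{-1}$. By Lemma A.2 and (3),
$$\sum_{i\in T\cap G}h_i\tau_i\le\frac{n\beta}4\operatorname{Tr}(Y'\Sigma_k)\le\frac\beta2\sum_ih_i\tau_i<\frac12\sum_{i\in T}h_i\tau_i.$$
The update thus removes more weight from $B$ than from $G$, which proves the claim. Each update sets a positive weight to zero, so there are at most $n$ updates.

At termination every test has $\sum_{i\in B}h_i\tau_i\le\sum_{i\in T}h_i\tau_i\le\beta\sum_ih_i\tau_i$. Equivalently,
$$\operatorname{Tr}(S_k^{-1}Z_kS_k^{-1}Y)\le\beta\operatorname{Tr}(S_k^{-1}Y).\tag{4}$$
For the final weights, let $\zeta_k$ be the least number with $Z_k\preceq\zeta_kS_k$, and put $\zeta_0=0$. We prove by induction that $\zeta_k\le1-2\beta$.

**Step 2: adding a node costs at most $\beta$.** The vector $u=S_k^{-1}e_k$ is $S_k$-orthogonal to $e_1,\dots,e_{k-1}$. The test $e_ke_k^\top$ gives $u^\top Z_ku\le\beta u^\top S_ku$.

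Write any $f\in\mathbb R^k$ as $f'+au$ with $f'_k=0$, and let $|f|_H=(f^\top Hf)^{1/2}$. Then
$$|f|_{Z_k}\le\sqrt{\zeta_{k-1}}\,|f'|_{S_k}+\sqrt\beta\,|au|_{S_k}\le\sqrt{\zeta_{k-1}+\beta}\;|f|_{S_k}.$$
By the induction hypothesis, $\zeta_k\le1-\beta$.

**Step 3: the Laplacian structure recovers this loss.** Apply the inequality $(1-x)^{-1}\le1+x/\beta$, valid on $[0,1-\beta]$, to $S_k^{-1/2}Z_kS_k^{-1/2}$. It gives
$$(S_k-Z_k)^{-1}\preceq S_k^{-1}+\beta^{-1}S_k^{-1}Z_kS_k^{-1}.$$
By (3), $L_k\preceq\frac32(S_k-Z_k)^{-1}$. Together with (4), this shows that every test at level $k$ satisfies
$$\operatorname{Tr}(L_kY)\le3\operatorname{Tr}(S_k^{-1}Y).\tag{5}$$

Equation (3) also gives $S_k^{-1}\preceq2L_k$, so $2L_k$ is feasible in (2). The saddle point property and (5) yield $t_k\le\operatorname{Tr}(2L_kY_k)\le6$. Hence
$$S_k^{-1}\preceq M_k\preceq6S_k^{-1}\preceq12L_k.\tag{6}$$

For each column $\psi$ of $\Psi_k$, (5) and (6) give $\psi^\top L_k\psi\le3\psi^\top M_k\psi\le3\kappa$. Lemma A.1 turns these diagonal bounds into $\|\Psi_k^\top L_k\Psi_k\|_2\le6\ell\kappa=\rho$. Therefore
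$$M_k^{-1}\preceq\Psi_k\Psi_k^\top\preceq\rho\Sigma_k.\tag{7}$$

Combining (6), (7) and (3),
$$S_k\preceq6M_k^{-1}\preceq6\rho\Sigma_k\preceq12\rho(S_k-Z_k).$$
Thus $\zeta_k\le1-1/(12\rho)=1-2\beta$, which closes the induction. The theorem follows from (6) and (7) at $k=d$. □

## D. Proof of Lemma 3.1

*Proof.* **Step 1: an orthogonal basis.** Consider the random walk on the graph of $M$. For $u\in U\subseteq[k]$, let $\chi_{U,u}(v)$ be the probability that the walk from $v$ first enters $U\cup\{\text{ground}\}$ at $u$. Then $\sum_{u\in U}\chi_{U,u}(v)\le1$.

Start from $U_k=[k]$. For $i=k,\dots,1$, choose $u_i\in U_i$ and set $\chi_i=\chi_{U_i,u_i}$ and $U_{i-1}=U_i\setminus\{u_i\}$. The node $u_i$ is chosen to minimize $\sum_v\exp\big(\sum_{j\ge i}\chi_j(v)\big)$.

Since $e^x\le1+2x$ on $[0,1]$, averaging over $u_i$ shows that step $i$ multiplies this sum by at most $1+2/i$. Its final value is at most $k(k+1)(k+2)/2\le p^3$. Hence
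$$\sum_i\chi_i(v)\le3\log p\quad\text{for all }v.\tag{8}$$

The vector $M\chi_i$ is supported on $U_i$, where every $\chi_j$ with $j>i$ vanishes. The $\chi_i$ are therefore $M$-orthogonal, and
$$M^{-1}=\sum_i\chi_i\chi_i^\top/a_i,\qquad a_i=\chi_i^\top M\chi_i=(M\chi_i)(u_i).$$

**Step 2: level sets.** Let $\varphi$ be nondecreasing and $1$-Lipschitz with $\varphi(0)=0$. Comparing edge by edge,
$$\varphi(\chi_i)^\top M\varphi(\chi_i)\le\varphi(\chi_i)^\top M\chi_i=\varphi(1)a_i.$$
Write $\chi_i=f_{i0}+\sum_{j=1}^Jf_{ij}$, where
$$f_{i0}=\min\{\chi_i,2^{-J}\},\qquad f_{ij}=\min\{(\chi_i-2^{-j})_+,2^{-j}\}.$$
Then $f_{i0}^\top Mf_{i0}\le2^{-J}a_i$, and $f_{ij}^\top Mf_{ij}\le2^{-j}a_i$ for $j\ge1$.

By Cauchy–Schwarz, $\chi_i\chi_i^\top\preceq2f_{i0}f_{i0}^\top+2J\sum_{j\ge1}f_{ij}f_{ij}^\top$. Also $\sum_if_{i0}f_{i0}^\top/a_i\preceq k2^{-J}M^{-1}\preceq M^{-1}/4$. It follows that
$$F:=8J\sum_i\sum_{j\ge1}f_{ij}f_{ij}^\top/a_i\succeq2M^{-1}.$$

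**Step 3: sampling.** For each $i$ and $j\ge1$, make $A$ independent trials. Each trial adds the column $(\kappa2^j/a_i)^{1/2}f_{ij}$ to $\Psi$ with probability $2^{-j}$.

Then $\mathbb E\Psi\Psi^\top=F$, and every column has $\psi^\top M\psi\le\kappa$ and $\psi^\top F^{-1}\psi\le\kappa/2$. By (F6), $\Psi\Psi^\top\succeq F/2\succeq M^{-1}$ except with probability $ke^{-A/(32J)}\le1/4$.

We have $f_{ij}(v)\ne0$ only if $2^{-j}<\chi_i(v)$. By (8), row $v$ has at most $6A\log p$ nonzero entries in expectation. By the scalar Chernoff bound, some row has more than $\ell$ with probability at most $kp^{-6A}\le1/4$.

The result is thus a frame with probability at least $1/2$. The three conditions can be checked, so we repeat until they hold. □

## E. Proof of Lemma 3.4

*Proof.* We first obtain bounds for one frame with probability $1/2$. Isoperimetry then shows that, for every frame, the data are close to data satisfying those bounds. We use repeatedly that
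$$\|D\|_{\mathcal Q}\le\min\{m\|D\|_\infty,\|D\|_2\}.\tag{9}$$
We also have $N\le\min\{Kp,n\}$, $s\ge p/2$, and $\theta\ge\max\{\sqrt{s/n},\,p/(2\sqrt n)\}$.

Let $\Xi$ be the $n\times d$ standard Gaussian matrix with rows $L^{1/2}x_i$. For admissible $\Psi$, put $W=L^{1/2}\Psi$ and $W^+=W^\top(WW^\top)^{-1}$. Then
$$\Phi^\top=W^+L^{1/2},\qquad \mu=W^+W^{+\top},\qquad \|W^+\|_2^2\le12,\qquad \|W\|_2^2\le\rho.$$

**Step 1: one frame.** Fix an admissible $W_0$, with associated matrix $\mu_0$. For a standard Gaussian matrix $\Xi'$, let $V'=\Xi'W_0^{+\top}$ have rows $y'_i$. Put $a_i=y'_iy_i'^\top-\mu_0$. We claim that for some $t\le K$, with probability at least $1/2$,
$$\|V'\|_\infty\le R,\qquad \|V'\|_2\le K\sqrt n,\qquad \Big\|\frac1n\sum_ia_i\Big\|_{\mathcal C}\le K\sqrt{s/n},\tag{10}$$
$$\Big\|\frac1n\sum_ia_i^{\otimes2}-\Gamma(\mu_0)\Big\|_{\mathcal Q}\le K\theta,\qquad \sup_{c\in\mathcal C}\frac1n\sum_i\big(\langle c,a_i\rangle^2-t^2\big)_+\le K\theta.\tag{11}$$

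The first bound fails with probability at most $2n^2e^{-R^2/24}\le1/10$. By Markov's inequality, it suffices to prove the other four in expectation. For $\|V'\|_2$ this follows from (F1).

Let $D=\frac1n\sum_ia_i^{\otimes2}-\Gamma(\mu_0)$. The entries of $D$ and of $\frac1n\sum_ia_i$ are Gaussian polynomials of degree at most four with $L^2$ norm $O(n^{-1/2})$. By (F3) with $q=\Lambda$, the expected maximum of their absolute values is at most $K/\sqrt n$. This gives the last bound in (10), and $\mathbb E\,m\|D\|_\infty\le Ks/\sqrt n$.

Likewise (F3) gives $\mathbb E\max_i\|a_i\|_F^2\le Kp^2$. Since $\|\Gamma(\mu_0)\|_2\le288$, (F4) yields $\mathbb E\|D\|_2\le K(p/\sqrt n+p^2/n)$. By (9), $\mathbb E\|D\|_{\mathcal Q}\le K\theta$.

Finally, by (F3) we can choose $t\le K$ so that $\mathbb E(\langle c,a_1\rangle^2-t^2)_+\le1/n$ for all $c\in\mathcal C$. Write $(x^2-t^2)_+=x^2-\min\{x^2,t^2\}$. The uniform deviation of the empirical mean of the first term is at most $\|D\|_{\mathcal Q}$. The second term is $2t$-Lipschitz, so by (F5) its expected uniform deviation is at most $K\sqrt{s/n}\le K\theta$. The claim follows.

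**Step 2: all frames.** There are at most $(N+1)^N$ support patterns for $\Psi$. For each pattern, the admissible $W$ lie in a Frobenius ball of radius $\sqrt{\rho d}$ inside a space of dimension at most $N$. The admissible $W$ thus have a deterministic $1/n$-net, made of admissible points, of size at most $e^{Kp}$.

Apply (F2) at each net point and take a union bound. With probability at least $1-1/(2n)$, we have $\|\Xi\|_2\le3\sqrt n$, and every net point $W_0$ has a matrix $\Xi'$ that satisfies (10)–(11) and $\|\Xi-\Xi'\|_F^2\le Kp$. The rest of the proof is deterministic.

Take any admissible $W$, a net point $W_0$ within $1/n$ of it, and the corresponding $\Xi'$. The bounds on singular values give $\|W^+-W_0^+\|_F\le K/n$. Hence $\|\mu-\mu_0\|_F$ and $\|\Gamma(\mu)-\Gamma(\mu_0)\|_2$ are at most $K/n$.

Let $V=\operatorname{clip}(\Xi W^{+\top})$ and $U=V-V'$, with rows $y_i$ and $u_i$. Clipping is $1$-Lipschitz and fixes $V'$, so
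$$\|U\|_F^2\le Kp,\qquad \|U\|_\infty\le2R,\qquad \|V\|_2\le K\sqrt n.$$
Moreover $\xi_i=a_i+r_i$, where
$$r_i=u_iy_i^\top+y_i'u_i^\top+(\mu_0-\mu).$$

**Step 3: the perturbation.** We have $\|U^\top V\|_F+\|V'^\top U\|_F\le K\sqrt{pn}$, so $\|\frac1n\sum_ir_i\|_F\le K\sqrt{p/n}$. With (10), this proves (a).

Next we show that
$$\omega:=\Big\|\frac1n\sum_ir_i^{\otimes2}\Big\|_{\mathcal Q}\le K\min\Big\{\frac s{\sqrt n},\frac{p^2}n\Big\}.\tag{12}$$
Since every $Q\in\mathcal Q$ is positive semidefinite, $\sqrt\omega$ is a seminorm of $(r_i)$. We may therefore treat the three summands separately. The constant one contributes at most $K/n^2$. The other two obey the same estimates, so we consider only $u_iy_i^\top$.

The second bound in (12) follows from $\sum_i\|u_iy_i^\top\|_F^2\le NR^2\|U\|_F^2\le Kp^2$.

For the first, let $H=\{a:\sum_iu_{ia}^2>\sqrt n\}$, so that $|H|\le Kp/\sqrt n$. Split $u_i$ into its part $u_i^H$ on $H$ and the remainder $u_i^\circ$. By Cauchy–Schwarz,
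$$\Big\|\sum_i(u_i^\circ y_i^\top)^{\otimes2}\Big\|_\infty\le R^2\sqrt n.$$
Since $\|u_i^H\|^2\le4R^2|H|$,
$$\sum_i(u_i^Hy_i^\top)^{\otimes2}\preceq4R^2|H|\,(I\otimes V^\top V)\preceq Kp\sqrt n\,I.$$
Applying (9) to each part proves (12). In particular, $\omega\le K\min\{\theta,\theta^2\}$.

By (11) and Cauchy–Schwarz,
$$\Big\|\frac1n\sum_i(\xi_i^{\otimes2}-a_i^{\otimes2})\Big\|_{\mathcal Q}\le2\sqrt{K(1+\theta)\omega}+\omega\le K\theta,$$
which gives (b). For (c), the second bound in (11) gives
$$\frac1n\sum_iv_i\langle c,\xi_i\rangle^2\le2(2\epsilon t^2+K\theta)+2\omega\le K(\epsilon+\theta).\qquad\square$$

## F. Proof of Lemma 3.5

*Proof.* By Theorem 3.2, $\Psi$ is admissible and $\mathcal K$ contains $L$ and $M$. Every $\Theta\in\mathcal K$ satisfies $L/(12\rho)\preceq\Theta\preceq12\rho L$. Write $\delta=\delta_t$ and $\alpha=\theta+\delta+\delta^2$.

**Step 1: the trimmed moments.** We have
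$$\hat\mu-\mu=W^+(L^{1/2}\Theta_t^{-1}L^{1/2}-I)W^{+\top}.$$
Therefore $\|\hat\mu\|_2\le K$, $\|\hat\mu-\mu\|_F\le K\delta$, and $\|\Gamma(\hat\mu)-\Gamma(\mu)\|_2\le K\delta$.

Let $q_h(Q,\mu')=\frac1n\sum_ih_i\langle Q,(\tilde z_i-\mu')^{\otimes2}\rangle$, and consider the statement
$$q_h(Q,\mu')\le\langle Q,\Gamma(\mu')\rangle+K\alpha\quad\text{for all }Q\in\mathcal Q.\tag{13}$$
The function $\sqrt{q_h(Q,\cdot)}$ is $1$-Lipschitz in the Frobenius norm. If (13) holds at one of $\mu,\hat\mu$, then moving to the other changes $q_h$ by at most $K\delta\sqrt{1+\alpha}+K\delta^2\le K\alpha$. So (13) holds at the other as well, with a larger $K$.

By Lemma 3.4(b), the feasible weights $\mathbf 1_G$ satisfy (13) at $\mu$, hence at $\hat\mu$. The minimizer $h$ then satisfies (13) at $\hat\mu$, hence at $\mu$.

Put $v_i=1-h_i\mathbf 1_{i\in G}$, so that $\sum_iv_i\le2b$. For $c\in\mathcal C$, (13) and Lemma 3.4(b), (c) give
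$$\frac1n\sum_{i\in B}h_i\langle c,\tilde z_i-\mu\rangle^2=q_h(c^{\otimes2},\mu)-\frac1n\sum_i\langle c,\xi_i\rangle^2+\frac1n\sum_iv_i\langle c,\xi_i\rangle^2\le K(\alpha+\epsilon).$$
Now decompose
$$(1-\epsilon)(\hat C-\mu)=\frac1n\sum_i\xi_i-\frac1n\sum_iv_i\xi_i+\frac1n\sum_{i\in B}h_i(\tilde z_i-\mu).$$
Lemma 3.4(a) bounds the first term. The other two have total weight at most $2\epsilon$ and $\epsilon$, and we have bounded their second moments along every $c\in\mathcal C$. By Cauchy–Schwarz,
$$\|\hat C-\mu\|_{\mathcal C}^2\le K_1\{s/n+\epsilon(\alpha+\epsilon)\}=\nu_t^2$$
for a fixed power $K_1\ge1$ of $\Lambda$. This defines $K_1$.

**Step 2: the penalized fit.** Let $\nu=\nu_t$, $\Delta=\Theta_{t+1}-L$, $c=\Psi^\top\Delta\Psi$ and $c^\star=\Psi^\top L\Psi$. Then $\|c\|_F\le\rho\|\Delta\|_L$ and $\langle c,\mu\rangle=\operatorname{Tr}(\Sigma\Delta)$.

Separating the $m$ largest entries of $\hat C-\mu$ from the rest gives
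$$|\langle c,\hat C-\mu\rangle|\le\nu\|c\|_F+\nu\|c\|_1/\sqrt m.$$
We also have $x-1-\log x\ge(x-1)^2/(288\rho^2)$ on $(0,12\rho]$. Apply this to the eigenvalues of $\Sigma\Theta_{t+1}$ and compare the objective at $\Theta_{t+1}$ and at $L$:
$$\frac{\|\Delta\|_L^2}{288\rho^2}\le\nu\|c\|_F+\frac\nu{\sqrt m}\big(\|c\|_1+\|c^\star\|_1-\|c^\star+c\|_1\big).$$
The expression in parentheses is at most $2\min\{\|c^\star\|_0^{1/2}\|c\|_F,\ \|c^\star\|_1\}$. There are two cases.

- If $s=s_0$, Lemma A.1 gives $\|c^\star\|_0\le m$. The right side is then at most $3\rho\nu\|\Delta\|_L$.
- Otherwise $s\ge p\sqrt n$, so $p/\sqrt s\le\sqrt{s/n}\le\nu$. Lemma A.1 gives $\|c^\star\|_1\le2\ell\rho p$. The right side is then at most $\rho\nu\|\Delta\|_L+2\rho\nu^2$.

In both cases $\|\Delta\|_L\le864\rho^3\nu$. We take $K_2$ to be a fixed power of $\Lambda$ that exceeds $864\rho^3$. □

## G. Proof of Proposition 3.7

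*Proof of (i).* Take a graph on $[d]$ with $s-d$ edges whose degrees differ by at most one. For $\sigma\in\{0,1\}^s$, let $E_\sigma$ be the symmetric matrix that carries the bits of $\sigma$ on the $d$ diagonal positions and on these edges. Each row has at most $2s/d\le6\sqrt n$ nonzero entries.

For a small absolute constant $\gamma$, the matrices $L_\sigma=I-\gamma E_\sigma/\sqrt n$ lie in $\mathcal S_d$. They have at most $s$ edges and eigenvalues in $[1/2,3/2]$. Their $n$-sample Kullback–Leibler divergences are $O(\gamma^2s)$, and $\|L_\sigma-L_{\sigma'}\|_F^2\ge\gamma^2\|\sigma-\sigma'\|_0/n$. The Varshamov–Gilbert bound and Fano's inequality give the term $s/n$. When $s$ is bounded, a two-point test suffices.

For the term $\epsilon^2$, the Gaussians with precisions $I$ and $I+\gamma\epsilon e_1e_1^\top$ are within total variation $\epsilon/4$. By Markov's inequality, their samples can be coupled to differ in at most $b$ places with probability at least $3/4$. On that event the adversary can turn one sample into the other. Under one of the two models, the error is therefore at least of order $\epsilon$ with probability at least $3/8$. □

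*Proof of (ii).* Let $E$ be the adjacency matrix of a uniformly random perfect matching of $[d]$. Set
$$t^2=\frac1{8\epsilon\sqrt n\,(D+1+\log p)},\qquad \delta=\frac{\epsilon t}{2-\epsilon}.$$
Given $E$, draw the samples independently from
$$(1-\epsilon/2)\,\mathcal N(0,I+\delta E)+(\epsilon/2)\,\mathcal N(0,I-tE).$$
The clean precision matrix $L=(I-\delta E)/(1-\delta^2)$ lies in $\mathcal S_d$ and has $3d/2$ edges. Also $\|I-L\|_L^2=\delta^2d$, which gives the stated separation.

The likelihood ratio of $\mathcal N(0,I+aE)$ to $\mathcal N(0,I)$ has Hermite components $a^jH_j^E$ of degree $2j$. For two matchings $E,E'$, Gaussian integration gives
$$\sum_jx^j\langle H_j^E,H_j^{E'}\rangle=\det(I-xEE')^{-1/2}=\prod_{i=1}^k(1-x^{l_i})^{-1},$$
where $2l_1,\dots,2l_k$ are the sizes of the components of their union. Hence $c_j:=\langle H_j^E,H_j^{E'}\rangle$ lies in $[0,k^j]$.

For independent $E,E'$, exposing the components edge by edge shows that $k$ is a sum of independent Bernoulli variables with means $1/(2i-1)$, $i\le d/2$. Consequently $\mathbb Ek^r\le(r+\mathbb Ek)^r\le(r+1+\log p)^r$.

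For the mixture, $a^j$ is replaced by $m_j=(1-\epsilon/2)\delta^j+(\epsilon/2)(-t)^j$. We have $m_1=0$, and $|m_j|\le\epsilon t^j$ for $j\ge2$. The squared norm of the projection of $d\mathbb P_1/d\mathbb P_0-1$ onto polynomials of degree at most $2D$ is therefore
$$\mathbb E\sum_{r=2}^D[x^r]\Big(1+\sum_{j\ge2}m_j^2c_jx^j\Big)^n\le\sum_{r=2}^D\mathbb E(kt^2)^r\sum_{q=1}^{\lfloor r/2\rfloor}\binom{r-1}{q-1}(n\epsilon^2)^q,$$
where $[x^r]$ extracts the coefficient of $x^r$. Since $n\epsilon^2\ge1$, the inner sum is at most $(2\epsilon\sqrt n)^r$. By the choice of $t$, the total is at most $\sum_{r\ge2}4^{-r}=1/12$. Cauchy–Schwarz completes the proof. □
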